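# Computing the stochastic $H^\infty$-norm from polylogarithmically many Lyapunov equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an asymptotically mean-square stable linear Itô system with $n$ states and $m$ inputs, we show that the stochastic $H^\infty$-norm can be enclosed to relative accuracy $\varepsilon$ by solving $O(\log(n+m)\log(1/\varepsilon))$ generalized Lyapunov equations of order at most $n$. The count refers to exact arithmetic. Its constant is absolute, so it depends neither on the stability margin nor on any condition number. The method rests on two-sided bounds for the norm in terms of the Taylor coefficients of the stabilizing Riccati solution.

## 1 Introduction

The $H^\infty$-norm of a stable deterministic system is the peak of its frequency response, and level-set methods find it from Hamiltonian eigenvalue problems [1, 2]. Two Gramians and the feedthrough matrix already determine it up to a factor proportional to the state dimension [3].

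Hinrichsen and Pritchard [4] extended the norm to systems with multiplicative noise and characterized it by a bounded real lemma. Damm, Benner and Hauth [5] turned this into an algorithm. They bisect on the level $\gamma$ and test each level by Newton's method, with a stability test and a generalized Lyapunov equation in every step. No bound on the number of steps is given, and a level is rejected if a preset limit is exceeded. They pose the problem of finding a faster method.

Later work has produced doubling, fixed-point and low-rank Newton methods for a single stochastic Riccati equation [6, 7, 8]. The norm is also the value of a semidefinite program. The standard iteration bounds for interior-point methods then contain a factor $\sqrt{n+m}$ and the logarithm of a condition measure. Fast implementations such as [9] lower the cost per iteration but keep a dependence on the data.

In this note we give an algorithm for mean-square stable systems which gains one bit of the norm from every $O(\log(n+m))$ exactly solved generalized Lyapunov equations (Theorem 3.2). It needs no initial bracket, no stability test and no controllability assumption. Any number of noise terms may act on the state and on the input. We know of no earlier method whose operation count is polynomial in the dimensions and in $\log(1/\varepsilon)$ and is independent of the matrix entries.

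Several ingredients come from elsewhere. The proof of Theorem 2.4 adapts the Bellman function with a parameter that Nazarov, Pisier, Treil and Volberg [10] and Culiuc and Treil [11] used for matrix Carleson embeddings. We combine it with Bernstein's inequality for rational functions [12]. The same argument extends a case of the balanced truncation bound of Benner, Damm and Rodriguez Cruz [13] to input-dependent noise. A comparison of moments and norms similar to Theorem 2.5 is known for free semicircular operators [14], with a different proof.

Section 2 contains the bounds for the norm, Section 3 the algorithm, and Section 4 examples that can be worked out exactly. The proofs are collected in the appendix.

## 2 The stochastic $H^\infty$-norm

Let $w_1,\dots,w_\nu$ be independent real Wiener processes with respect to a given filtration. We study the system

$$
dx=(Ax+Bu)\,dt+\sum_{j=1}^\nu (N_jx+H_ju)\,dw_j,\qquad y=Cx+Du, \tag{1}
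$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$ and deterministic initial state $x(0)=\xi$. The Euclidean norm is written $|\cdot|$. By $L^2_w$ we denote the Hilbert space of non-anticipating processes with $\|u\|^2=\mathcal E\int_0^\infty|u|^2dt<\infty$.

**Definition 2.1.** System (1) is *stable* (asymptotically mean-square stable) if $\mathcal E|x(t)|^2\to0$ for $u=0$ and every $\xi$. A matrix $F$ is *stabilizing* if the same holds for $u=Fx$.

Put

$$
\mathcal L(X)=A^TX+XA+\sum_jN_j^TXN_j,\qquad
\mathcal S(X)=B^TX+\sum_jH_j^TXN_j,\qquad
\mathcal H(X)=\sum_jH_j^TXH_j .
$$

We write $\mathcal L_F$ for the operator $\mathcal L$ formed with $A+BF$ and $N_j+H_jF$. A *generalized Lyapunov equation* is a linear equation for such an operator or for its adjoint.

We use the following standard facts [4, 15]. Stability is equivalent to $\mathcal L$ having its spectrum in the open left half-plane. It is also equivalent to all solutions with $u=0$ lying in $L^2_w$. For a stable system, $x\in L^2_w$ depends boundedly on $(\xi,u)\in\mathbb R^n\times L^2_w$. Hence

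$$
y=\mathbb O\xi+\mathbb Lu
$$

with bounded operators $\mathbb O$ and $\mathbb L$. The *stochastic $H^\infty$-norm* is $\|\mathbb L\|$. We set $M=\mathbb L\mathbb L^*$ and $s_*=\|\mathbb L\|^{-2}\in(0,\infty]$.

For symmetric $X$ define

$$
q_X(x,u)=x^T\mathcal L(X)x+2u^T\mathcal S(X)x+u^T\mathcal H(X)u .
$$

Itô's formula gives $\frac d{dt}\mathcal E\,x^TXx=\mathcal E\,q_X(x,u)$. For solutions with $x,u\in L^2_w$ it follows that

$$
\mathcal E\int_0^\infty q_X(x,u)\,dt=-\xi^TX\xi . \tag{2}
$$

### 2.1 The bounded real lemma and a power series

We need one direction of the stochastic bounded real lemma, written in the parameter $s=\gamma^{-2}$.

**Theorem 2.2** ([4, 15]; see also [5, Theorem 2.2 and Appendix A.1]). *Let (1) be stable and $0<s<s_*$. Then there is a matrix $Y=Y(s)\ge0$ such that*

$$
R=I-sD^TD-\mathcal H(Y)>0,
$$

*the matrix $F=R^{-1}(\mathcal S(Y)+sD^TC)$ is stabilizing, and*

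$$
\mathcal L(Y)+sC^TC+F^TRF=0 . \tag{3}
$$

The stabilizing solution of [5] is $X_+(\gamma)=-\gamma^2Y(\gamma^{-2})$. With $v=R^{1/2}(u-Fx)$, equations (3) and (2) give

$$
q_Y(x,u)+s|y|^2-|u|^2=-|v|^2,\qquad
s\|y\|^2-\|u\|^2=\xi^TY\xi-\|v\|^2 . \tag{4}
$$

For fixed $\xi$ the map $u\mapsto v$ is a bijection of $L^2_w$, because the open and the closed loop are both stable. Thus $\xi^TY\xi$ is the maximum of $s\|\mathbb O\xi+\mathbb Lu\|^2-\|u\|^2$, and it is attained exactly at $u=Fx$. Maximizing this strictly concave function directly, we find the value and the maximizer:

$$
Y(s)=s\,\mathbb O^*(I-sM)^{-1}\mathbb O,\qquad u(s)=s\,\mathbb L^*(I-sM)^{-1}\mathbb O\xi . \tag{5}
$$

Now expand

$$
Y(s)=\sum_{k\ge1}s^kY_k,\qquad F(s)=\sum_{k\ge1}s^kF_k,\qquad W(s):=R(s)^{-1}=\sum_{k\ge0}s^kW_k .
$$

These series converge for $|s|<s_*$ by (5) and Lemma A.3. Comparing coefficients gives $W_0=I$ and, for $k\ge1$,

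$$
\begin{aligned}
\mathcal L(Y_k)&=-\delta_{k1}C^TC-\sum_{i=1}^{k-1}K_i^TF_{k-i},\\
K_k&=\mathcal S(Y_k)+\delta_{k1}D^TC, & G_k&=\mathcal H(Y_k)+\delta_{k1}D^TD,\\
F_k&=\sum_{i=1}^kW_{k-i}K_i, & W_k&=\sum_{i=1}^kG_iW_{k-i}.
\end{aligned} \tag{6}
$$

Each index costs one equation with the fixed operator $\mathcal L$. The first coefficient is the observability Gramian $Q=Y_1=\mathbb O^*\mathbb O$.

**Remark 2.3.** One can always arrange that $Q>0$. If $Q\xi=0$, then $\xi^T\mathcal L(Q)\xi=-|C\xi|^2$ forces $C\xi=0$ and $QN_j\xi=0$. Then $\mathcal L(Q)\xi=0$ gives $QA\xi=0$. So the orthogonal projection of $x$ onto $(\ker Q)^\perp$ satisfies a stable system of the form (1) with the same output. Its Gramian is the restriction of $Q$. We call it the *reduced system*. If it has no states, it is the static map $y=Du$, and our formulas are read with empty matrices.

### 2.2 Inequalities for the norm

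Two equations determine the norm up to a factor $2n+1$.

**Theorem 2.4.** *Let (1) be stable with $Q>0$. Put $\sigma_0=\|G_1\|_2^{1/2}$, and let $\sigma_1\ge\dots\ge\sigma_n\ge0$ be the square roots of the eigenvalues of $Q^{-1}Y_2$. Then*

$$
\max\{\sigma_0,\sigma_1\}\le\|\mathbb L\|\le\sigma_0+2(\sigma_1+\dots+\sigma_n).
$$

Without noise and feedthrough, this is the classical Hankel singular value bound [3] for the auxiliary system $(A,Q^{-1}C^T,B^TQ)$.

Further coefficients close the gap at a rate that does not depend on the entries. Define

$$
\mu_k=\operatorname{trace}(Q^{-1}Y_{k+1})+\operatorname{trace}W_k,\qquad
c_k=22\,(n+m)(2n+1)^6(k+1)^2 .
$$

**Theorem 2.5.** *Let (1) be stable with $Q>0$. For every $k\ge1$,*

$$
\frac{\mu_k}{n+m}\le\|\mathbb L\|^{2k}\le c_k\,\frac{\mu_k}{n+m}. \tag{7}
$$

*In particular $\|\mathbb L\|=\lim\mu_k^{1/(2k)}$, and $\mathbb L=0$ if and only if $\mu_1=0$. If $\mathbb L\ne0$, then $\theta_k=\mu_k/\mu_{k-1}$ satisfies*

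$$
\theta_k\le\|\mathbb L\|^2\le c_k^{1/k}\theta_k . \tag{8}
$$

The Chebyshev argument familiar from the Lanczos method [17] extracts more from the same numbers.

**Corollary 2.6.** *Let (1) be stable with $Q>0$, and let $\vartheta_k$ be the least number with $[\mu_{i+j+1}]_{i,j=0}^k\le\vartheta_k[\mu_{i+j}]_{i,j=0}^k$. If $0<\varepsilon<\frac12$ and*

$$
k>\frac1{2\sqrt\varepsilon}\log\frac{32(n+m)(2n+1)^6}{\varepsilon^3},
$$

*then $(1-2\varepsilon)\|\mathbb L\|^2\le\vartheta_k\le\|\mathbb L\|^2$.*

So $O(\varepsilon^{-1/2}\log((n+m)/\varepsilon))$ equations with the open-loop operator alone give relative accuracy $\varepsilon$. By changing the operator we now make the dependence on $\varepsilon$ logarithmic.

## 3 Computation of the stochastic $H^\infty$-norm

By (4), the closed-loop map $v\mapsto y$ at parameter $s$ has norm $(s_*-s)^{-1/2}$. A constant-factor estimate of this norm from (8) therefore lets us cover a fixed fraction of the remaining distance to $s_*$. What is missing is a substitute for the exact feedback $F(s)$, with an error bound that does not depend on the data. We obtain it from the closed-loop covariance.

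Fix $0<h\le\frac16$ and an integer $k\ge 1$ with

$$
c_k(1-h)^k\le h^5 . \tag{9}
$$

The least such $k$ is $O(h^{-1}\log((n+m)/h))$.

Let $P(s)$ solve $\mathcal L_{F(s)}^*(P(s))=-Q^{-1}$, and put $U=FP$ and $V=UF^T$. The Taylor coefficients satisfy $\mathcal L^*(P_0)=-Q^{-1}$, $U_0=0$ and, for $l\ge1$,

$$
\begin{aligned}
U_l&=\sum_{i=1}^lF_iP_{l-i},\qquad V_l=\sum_{i=1}^lU_{l-i}F_i^T,\\
\mathcal L^*(P_l)&=-BU_l-U_l^TB^T-\sum_j\big(H_jU_lN_j^T+N_jU_l^TH_j^T+H_jV_lH_j^T\big).
\end{aligned} \tag{10}
$$

We truncate both factors in $F=UP^{-1}$, the usual parametrization of a feedback by covariances [18]. Then we perform one Newton–Kleinman step [16].

**Proposition 3.1.** *Let (1) be stable with $Q>0$ and $\|\mathbb L\|^2\le1-h$, and assume (9).*

*(i) The matrix $\hat P=P_0+\dots+P_k$ is positive definite, and $\hat F=(U_1+\dots+U_k)\hat P^{-1}$ is stabilizing.*

*(ii) Let $X$ solve*

$$
\mathcal L_{\hat F}(X)=\hat F^T\hat F-(C+D\hat F)^T(C+D\hat F). \tag{11}
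$$

*Then $I-D^TD-\mathcal H(X)=\Lambda^T\Lambda$ with $\Lambda$ nonsingular, and $\tilde F=(\Lambda^T\Lambda)^{-1}(\mathcal S(X)+D^TC)$ is stabilizing.*

*(iii) Put $E=\Lambda(\hat F-\tilde F)$ and $v=\Lambda(u-\tilde Fx)$. For $x(0)=0$ and all $u\in L^2_w$,*

$$
\|u\|^2-\|y\|^2=\|v\|^2-\|Ex\|^2,\qquad \|Ex\|^2\le h\|v\|^2 .
$$

### 3.1 The algorithm

As in defect correction methods [19], we keep the residual. The algorithm carries a system of the form (1) with two outputs, the original output $y$ and a residual output $e$. The case $\mathbb L=0$ is recognized from $\mu_1=0$, so we assume $\mathbb L\neq0$.

**Algorithm 1.** Choose $h\in(0,\frac16]$ and the least $k$ with (9). Start from system (1), with $e=0$ and $s=0$. Repeat the following pass.

1. For the current system with output $y$ alone, form the reduced system and compute $\theta=\theta_k$ from (6).
2. Set $r=(1-3h)/\theta$ and replace $s$ by $s+r$.
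3. Reduce the current system with respect to the output $(e,\sqrt r\,y)$. For this output, compute $\Lambda,\tilde F,E$ as in Proposition 3.1.
4. In the state equation and in $y$, substitute $\tilde Fx+\Lambda^{-1}v$ for the input. Take $v$ as the new input and $e=Ex$ as the new residual output.

Our main result is the following.

**Theorem 3.2.** *Let (1) be stable and $\mathbb L\ne0$. In exact arithmetic, Algorithm 1 is well defined, and the value $s_j$ of $s$ after $j\ge1$ passes satisfies*

$$
\frac{1-(3h)^j}{s_j}\le\|\mathbb L\|^2<\frac1{s_j}. \tag{12}
$$

*Each pass solves at most $3k+3$ generalized Lyapunov equations of order at most $n$. They involve at most four stable operators and their adjoints. The remaining work in a pass is $O((k^2+k\nu)(n+m+p)^3)$ operations.*

*In particular, for $h=\frac16$ and $0<\varepsilon\le\frac12$, a number $\gamma$ with $(1-\varepsilon)\gamma\le\|\mathbb L\|<\gamma$ is obtained from*

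$$
O\big(\log(n+m)\,\log(1/\varepsilon)\big)
$$

*generalized Lyapunov equations, with an absolute constant.*

Here an operation is an arithmetic operation, a comparison or a square root of real numbers.

### 3.2 The generalized Lyapunov equations

All operators that occur are stable, so the iterative solvers of [20], which are used in [5], apply to them. Their speed depends on the data. A direct solver gives a total cost that does not, and one factorization serves many right-hand sides.

**Corollary 3.3.** *Let (1) be stable, $m,p,\nu=O(n)$ and $0<\varepsilon\le\frac12$. Then $\|\mathbb L\|$ can be enclosed to relative accuracy $\varepsilon$ with*

$$
O\Big(n^6\Big(1+\frac{\log(1/\varepsilon)}{\log 2n}\Big)\Big)
$$

*exact operations, uniformly in the entries of the system.*

For $\varepsilon=n^{-c}$ with fixed $c$, the whole computation thus has the same order of cost as a single Newton step of [5] carried out by Gaussian elimination.

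## 4 Examples

### 4.1 A scalar system

Let $a\ge1$ and

$$
dx=(-ax+u)\,dt+\sqrt{2a-2}\;x\,dw,\qquad y=x .
$$

Equation (3) reads $Y^2-2Y+s=0$, so $Y(s)=1-\sqrt{1-s}$. For $k\ge1$ we get

$$
\mu_k=\frac{4^{-k}}{k+1}\binom{2k}{k}\sim\frac{k^{-3/2}}{\sqrt\pi}.
$$

Hence $\|\mathbb L\|=1$, and a power of $k$ is necessary in (7).

The algorithm of [5] looks for its first bracket by doubling the norm of the noise-free system, which is $1/a$. This alone takes about $\log_2a$ runs of Newton's method, so its cost is not bounded in terms of the dimensions and $\varepsilon$. The values $s_j$ of Algorithm 1 satisfy (12) for every $a$.

### 4.2 Separated time scales

Theorem 2.4 is sharp in every dimension, even without noise. For $a>1$ let

$$
A=-\operatorname{diag}(a^2,a^4,\dots,a^{2n}),\qquad b=(a,a^2,\dots,a^n)^T .
$$

The solution $\Pi>0$ of $A\Pi+\Pi A=-bb^T$ has entries $a^{i+j}/(a^{2i}+a^{2j})$. Take $B=\Pi b$, $C=b^T\Pi^{-1}$ and $D=0$. Then $Q=\Pi^{-1}$, $K_1=b^T$ and $Y_2=\Pi$. So the $\sigma_i$, $i\ge 1$, are the eigenvalues of $\Pi$, and twice their sum is $n$.

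The Lyapunov equations for $Q$ and $\Pi$ give

$$
(CA^{-1}B)^2=-2b^TA^{-1}\Pi b=(b^TA^{-1}b)^2=n^2 .
$$

The static gain is a lower bound for the norm, so $\|\mathbb L\|=n$ and the upper bound is attained. As $a\to\infty$ we have $\Pi\to\frac12I$, and therefore $\|\mathbb L\|/\sigma_1\to2n$.

## 5 Conclusions

For mean-square stable systems, the stochastic $H^\infty$-norm reduces to a number of generalized Lyapunov equations that is logarithmic in the dimension and linear in the number of digits. This gives an answer, in terms of worst-case complexity, to the problem posed in [5].

The analysis assumes exact arithmetic, and we have not carried out floating-point experiments. The constants are large: for $n=100$, $m=1$ and $h=\frac16$, condition (9) asks for $k\approx330$. We therefore make no claim about running times on typical examples. The effect of rounding errors and inexact solves remains to be studied.

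## A Appendix

### A.1 Auxiliary results

The first lemma is a case of Bernstein's inequality for rational functions [12]. We include a proof.

**Lemma A.1.** *Let $\mathcal T$ be a linear map from $\mathbb R^{n\times n}$ to the bounded operators between two real Hilbert spaces. Let $K\in\mathbb R^{n\times n}$ be diagonalizable with eigenvalues $\sigma_1^2,\dots,\sigma_n^2$, where $\sigma_i\ge0$. If*

$$
\big\|\omega\,\mathcal T\big((I+\omega^2K)^{-1}\big)\big\|\le1\quad\text{for all }\omega\in\mathbb R,
$$

*then $\|\mathcal T(I)\|\le2\sum_i\sigma_i$.*

*Proof.* Pairing with two unit vectors gives a real function

$$
g(\omega)=\sum_i\frac{a_i\omega}{1+\sigma_i^2\omega^2}
$$

with $|g|\le1$. We must show $|g'(0)|\le2\sum\sigma_i$. The terms with $\sigma_i=0$ cancel because $g$ is bounded. After dropping them, we may assume that $n\ge1$ and all $\sigma_i>0$.

The function $\varphi(\omega)=2\sum\arctan(\sigma_i\omega)$ increases from $-n\pi$ to $n\pi$, and

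$$
\sin\varphi(\omega)=\frac{\operatorname{Im}\prod_i(1+\mathrm i\sigma_i\omega)^2}{d(\omega)},\qquad d(\omega)=\prod_i(1+\sigma_i^2\omega^2).
$$

Suppose that $|g'(0)|>\varphi'(0)=2\sum\sigma_i$, and put $\alpha=\varphi'(0)/g'(0)$. Then $f=d\cdot(\sin\varphi-\alpha g)$ is a polynomial of degree at most $2n-1$.

Since $|\alpha g|<1$, this polynomial has strictly alternating signs at the $2n$ points where $\sin\varphi=\pm1$. So it has a zero in each of the $2n-1$ intervals between them. In the middle interval it has a multiple zero at $0$. This gives at least $2n$ zeros, a contradiction. $\square$

If all $H_j$ vanish, the next lemma follows from the error bound of [13] for a reduced model of order zero.

**Lemma A.2.** *Let (1) be stable, and let $Z>0$ satisfy $q_Z(x,u)\le|u|^2$ for all $x,u$. Let $E$ be any matrix with $n$ columns, and let $\mathcal L(Q_E)=-E^TE$. Then, for $x(0)=0$,*

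$$
\|Ex\|^2\le4n\operatorname{trace}(Z^{-1}Q_E)\,\|u\|^2 .
$$

*Proof.* Let $\mathcal T(S)$ be the map $u\mapsto Ex$ of the system in which $B,H_j$ are replaced by $SB,SH_j$. It is linear in $S$. Take

$$
X=Z+\omega^2Q_E,\qquad S=X^{-1}Z=(I+\omega^2Z^{-1}Q_E)^{-1}.
$$

Then $\mathcal L(X)+\omega^2E^TE=\mathcal L(Z)$, $S^TX=Z$, and $S^TXS=ZX^{-1}Z\le Z$. Hence the form $\tilde q_X$ of the modified system satisfies

$$
\tilde q_X(x,u)+\omega^2|Ex|^2\le q_Z(x,u)\le|u|^2 .
$$

By (2), $\|\omega\mathcal T(S)\|\le1$. Now apply Lemma A.1 and use $(\sum\sigma_i)^2\le n\sum\sigma_i^2$. $\square$

**Lemma A.3.** *Let (1) be stable. There is a self-adjoint operator $\tilde M$ with $0\le\tilde M\le\|\mathbb L\|^2I$, on a Hilbert space containing $\mathbb R^m$, such that $W(s)$ is the compression of $(I-s\tilde M)^{-1}$ to $\mathbb R^m$ for $0<s<s_*$.*

*Proof.* On $\mathcal K=\mathbb R^p\oplus(L^2_w)^\nu$ let $M_0=0\oplus M\oplus\dots\oplus M$. Define $\Psi:\mathbb R^m\to\mathcal K$ by

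$$
\Psi\zeta=(D\zeta,\mathbb OH_1\zeta,\dots,\mathbb OH_\nu\zeta).
$$

By (5), $R(s)=I-s\Psi^*(I-sM_0)^{-1}\Psi$.

Put $J=[\Psi\;\;M_0^{1/2}]$ and $\tilde M=J^*J$, an operator on $\mathbb R^m\oplus\mathcal K$. For $0<s<s_*$, the lower right block $I-sM_0$ of $I-s\tilde M$ is uniformly positive. Its Schur complement is

$$
I-s\Psi^*\Psi-s^2\Psi^*M_0(I-sM_0)^{-1}\Psi=R(s)>0 .
$$

So $I-s\tilde M$ is uniformly positive for all these $s$, which gives the bound on $\tilde M$. The upper left block of its inverse is $R(s)^{-1}$. $\square$

### A.2 Proofs

*Proof of Theorem 2.4.* By (5), $Y_2=\mathbb O^*M\mathbb O\le\|\mathbb L\|^2Q$. By Lemma A.3, $G_1=W_1\le\|\mathbb L\|^2I$. This proves the lower bound.

Put $B_0=Q^{-1}K_1^T$. Let $\mathbb L_0$ be the input-output operator with $B$ replaced by $B-B_0$. Let $\mathcal T(S)$ be the one with $(B,H_j,D)$ replaced by $(SB_0,0,0)$. By superposition,

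$$
\mathbb L=\mathbb L_0+\mathcal T(I).
$$

For the system of $\mathbb L_0$ we have $q_Q(x,u)+|y|^2=u^TG_1u$, because $\mathcal L(Q)+C^TC=0$ and $K_1-B_0^TQ=0$. Hence $\|\mathbb L_0\|\le\sigma_0$ by (2).

Next take $X=Q+\omega^2Y_2$ and $S=(I+\omega^2Q^{-1}Y_2)^{-1}$. The operator $\omega\mathcal T(S)$ belongs to the input matrix $\omega X^{-1}K_1^T$. Since $\mathcal L(Y_2)=-K_1^TK_1$, this system satisfies

$$
q_X(x,u)+|Cx|^2-|u|^2=-|u-\omega K_1x|^2\le0 .
$$

Thus $\|\omega\mathcal T(S)\|\le1$, and Lemma A.1 gives $\|\mathcal T(I)\|\le2\sum_{i\ge1}\sigma_i$. $\square$

*Proof of Theorem 2.5.* Choose a basis $\xi_1,\dots,\xi_n$ with $\xi_i^TQ\xi_j=\delta_{ij}$ and an orthonormal basis $\zeta_1,\dots,\zeta_m$ of $\mathbb R^m$. Let $\mu$ be the sum of the spectral measures of $M$ at the unit vectors $\mathbb O\xi_i$ and of $\tilde M$ at the $\zeta_i$. It does not depend on the bases, has mass $n+m$, and is supported in $[0,\|\mathbb L\|^2]$. By (5) and Lemma A.3,

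$$
\mu_k=\int\lambda^k\,d\mu(\lambda).
$$

This proves the left inequality in (7) and settles the case $\mathbb L=0$.

Otherwise we scale $C$ and $D$ so that $\|\mathbb L\|=1$. Put $\kappa=2n+1$. We claim that

$$
\mu\big((1-\varepsilon,1]\big)\ge\frac{\varepsilon^2}{8\kappa^6}\qquad(0<\varepsilon<1). \tag{13}
$$

Let $s=1-\varepsilon/(2\kappa^2)$, and consider the stable closed-loop system with input $v=R(s)^{1/2}(u-F(s)x)$ and output $y$. By (4), its squared norm is $1/(1-s)$. Also by (4), for $0<r<1-s$,

$$
\max_v\big(r\|y\|^2-\|v\|^2\big)=\xi^T\big(Y(s+r)-Y(s)\big)\xi .
$$

So its Riccati solution at parameter $r$ is $Y(s+r)-Y(s)$. Its matrices $Q$ and $Y_2$ are therefore

$$
Y'(s)=\mathbb O^*(I-sM)^{-2}\mathbb O\ge Q>0,\qquad \tfrac12Y''(s)=\mathbb O^*M(I-sM)^{-3}\mathbb O .
$$

Since $W'=-WR'W$, its matrix $G_1$ is

$$
R^{-1/2}\big(D^TD+\mathcal H(Y')\big)R^{-1/2}=W^{-1/2}W'W^{-1/2}.
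$$

Theorem 2.4, applied to this system, gives

$$
\max\{\sigma_0^2,\sigma_1^2\}\ge\frac1{\kappa^2(1-s)}=\frac2\varepsilon .
$$

Hence one of the following holds:

- $\xi^T\big(\frac12Y''-\frac2\varepsilon Y'\big)\xi\ge0$ for some $\xi$ with $\xi^TQ\xi=1$;
- $\zeta^T\big(W'-\frac2\varepsilon W\big)\zeta\ge0$ for some unit vector $\zeta$.

Let $\pi$ be the spectral measure of $M$ at $\mathbb O\xi$ in the first case, and of $\tilde M$ at $\zeta$ in the second. It is a probability measure, and $\pi\le\mu$ because the vector can be included in the chosen basis. With $\alpha=2$ or $\alpha=1$, respectively,

$$
\int\Big(\frac{\lambda}{1-s\lambda}-\frac2\varepsilon\Big)\frac{d\pi(\lambda)}{(1-s\lambda)^{\alpha}}\ge0 .
$$

The integrand is at most $-1/\varepsilon$ on $[0,1-\varepsilon]$, and at most $(1-s)^{-3}-1/\varepsilon$ on $(1-\varepsilon,1]$. Hence $\pi((1-\varepsilon,1])\ge(1-s)^3/\varepsilon$, which is (13).

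Take $\varepsilon=1/(k+1)$. Then $(1-\varepsilon)^k\ge1/\mathrm e$, and $8\mathrm e<22$. Therefore $\mu_k\ge1/(22\kappa^6(k+1)^2)$, which is the right inequality in (7).

Finally, $\theta_k\le1$ because $\mu$ is supported in $[0,1]$. By the Cauchy–Schwarz inequality the ratios $\theta_k$ are nondecreasing. So $\theta_k^k\ge\mu_k/\mu_0\ge1/c_k$, which proves (8). $\square$

*Proof of Corollary 2.6.* The number $\vartheta_k$ is the least $\vartheta$ such that $\int(\lambda-\vartheta)f^2d\mu\le0$ for all real polynomials $f$ of degree at most $k$. Thus $0\le\vartheta_k\le\|\mathbb L\|^2$, and we may assume $\|\mathbb L\|=1$.

Suppose that $\vartheta_k\le a:=1-2\varepsilon$. Take $f(\lambda)=T_k(2\lambda/a-1)$, where $T_k$ is the Chebyshev polynomial. Then $|f|\le1$ on $[0,a]$, while on $(1-\varepsilon,1]$

$$
f\ge T_k(1+2\varepsilon)\ge\tfrac12(1+2\sqrt\varepsilon)^k\ge\tfrac12\mathrm e^{k\sqrt\varepsilon}.
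$$

By (13),

$$
0\ge\int(\lambda-a)f^2d\mu\ge-(n+m)+\frac{\varepsilon^3\,\mathrm e^{2k\sqrt\varepsilon}}{32\kappa^6}.
$$

This contradicts the choice of $k$. $\square$

*Proof of Proposition 3.1.* For $n=0$ the statement is just the factorization of $I-D^TD>0$, so let $n\ge1$. Since $(1+h)(1-h)<1$, we have $s_*>1+h$.

In this proof $Y,R,F,P$ denote the values at $s=1$. Put

$$
Y^+=Y(1+h),\qquad z=R^{1/2}(u-Fx),\qquad |\xi|_Q=(\xi^TQ\xi)^{1/2},\qquad \eta=\frac h{8n^2}.
$$

From (5) and (4) we have

$$
Y\le Q/h,\qquad Y^+-Y\ge hQ,\qquad q_{Y^+}(x,u)+|y|^2-|u|^2\le0 . \tag{14}
$$

*Step 1: the matrix $P$ bounds all trajectories.* By (4) and (14), $q_{Y^+-Y}(x,u)\le|z|^2$. So Lemma A.2 applies, with $Z=Y^+-Y$, to the closed loop with input $z$.

Let $\Phi$ be any matrix with $n$ columns, and let $\mathcal L_F(Q_\Phi)=-\Phi^T\Phi$. Since $\mathcal L_F^*(P)=-Q^{-1}$, we have $P>0$ and

$$
\operatorname{trace}(Q^{-1}Q_\Phi)=\|\Phi P^{1/2}\|_{\mathrm F}^2 ,
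$$

where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. Split $x$ into the closed-loop responses to $\xi$ and to $z$. For the first use $\xi^TQ_\Phi\xi\le\operatorname{trace}(Q^{-1}Q_\Phi)|\xi|_Q^2$, and for the second use Lemma A.2 with $Z\ge hQ$. For all $\xi$ and all $z\in L^2_w$ this gives

$$
\|\Phi x\|\le\|\Phi P^{1/2}\|_{\mathrm F}\Big(|\xi|_Q+2\sqrt{n/h}\,\|z\|\Big). \tag{15}
$$

*Step 2: the truncation error is small relative to $P$.* Let $|\xi|_Q=1$. By (5), the trajectory with feedback $F(s)$ is a power series $\sum_is^i(x_i,u_i)$ that converges absolutely in $L^2_w$ for $|s|<s_*$. Here $x_0$ is the solution with initial state $\xi$ and input $u_0=0$. For $i\ge1$, $x_i$ is the solution with initial state $0$ and input $u_i=\mathbb L^*M^{i-1}\mathbb O\xi$.

Put $z_i=R^{1/2}(u_i-Fx_i)$. By (4) and (14), $\|z_0\|^2\le1/h$, and $\|z_i\|^2\le\|u_i\|^2\le(1-h)^{2i-1}$ for $i\ge1$. So $\|z_i\|\le h^{-1/2}(1-h)^i$ for all $i\ge0$. With (15) we obtain, for every unit vector $c$,

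$$
\max\big\{\|z_i\|,\ \|c^TP^{-1/2}x_i\|\big\}\le\frac{3\sqrt n}{h}(1-h)^i . \tag{16}
$$

Let $\xi$ run through a $Q$-orthonormal basis, so that $\sum_\xi\xi\xi^T=Q^{-1}$. Then $P(s)$ is the sum of $\mathcal E\int_0^\infty xx^Tdt$ over the corresponding $n$ trajectories with feedback $F(s)$. Likewise $U(s)$ is the sum of $\mathcal E\int_0^\infty ux^Tdt$. Comparing coefficients gives

$$
P_l=\sum_\xi\sum_{i+j=l}\mathcal E\int_0^\infty x_ix_j^Tdt,\qquad
R^{1/2}(U_l-FP_l)=\sum_\xi\sum_{i+j=l}\mathcal E\int_0^\infty z_ix_j^Tdt .
$$

By (16) and the Cauchy–Schwarz inequality, both $P^{-1/2}P_lP^{-1/2}$ and $R^{1/2}(U_l-FP_l)P^{-1/2}$ have spectral norm at most $9n^2h^{-2}(l+1)(1-h)^l$. Moreover,

$$
\sum_{l>k}(l+1)(1-h)^l=\frac{(1-h)^{k+1}\big(1+(k+1)h\big)}{h^2}\le\frac{(k+1)(1-h)^k}{h^2}.
$$

By (9) and $c_k\ge72n^4(k+1)$, the tails of both series therefore have norm at most $\eta$.

The full sums are $\sum_lP_l=P$ and $\sum_l(U_l-FP_l)=0$. With $\hat U=U_1+\dots+U_k$ we conclude that

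$$
\|P^{-1/2}\hat PP^{-1/2}-I\|_2\le\eta,\qquad
\|R^{1/2}(\hat U-F\hat P)P^{-1/2}\|_2\le\eta .
$$

In particular $\hat P>0$. The matrix $\Phi=R^{1/2}(\hat F-F)$ satisfies

$$
\Phi P^{1/2}=\big[R^{1/2}(\hat U-F\hat P)P^{-1/2}\big]\big[P^{-1/2}\hat PP^{-1/2}\big]^{-1},
$$

so $\|\Phi P^{1/2}\|_{\mathrm F}\le2\sqrt n\,\eta$.

*Step 3: $\hat F$ is stabilizing and nearly optimal.* Let $u=\hat Fx$ with arbitrary $\xi$, so that $z=\Phi x$. Write $\|\cdot\|_\tau$ for the norm over a finite interval $[0,\tau]$. Cutting off $z$ at time $\tau$ does not change $x$ on $[0,\tau]$. Hence (15) gives

$$
\|z\|_\tau\le2\sqrt n\,\eta\,|\xi|_Q+\frac{4n\eta}{\sqrt h}\,\|z\|_\tau .
$$

Since $4n\eta/\sqrt h\le\frac12$ and $\tau$ is arbitrary, $\|z\|\le4\sqrt n\,\eta\,|\xi|_Q$. As $F$ is stabilizing, $x\in L^2_w$. This proves (i).

Along this trajectory, (11) and (2) give $\xi^TX\xi=\|y\|^2-\|u\|^2$. By (4), $\xi^T(Y-X)\xi=\|z\|^2$, and so

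$$
0\le Y-X\le16n\eta^2Q . \tag{17}
$$

*Step 4: the factorization.* By (17), $I-D^TD-\mathcal H(X)\ge R>0$, so $\Lambda$ exists. Completing the square shows that $q_X(x,u)+|y|^2-|u|^2+|v|^2$ does not depend on $u$. Evaluating it at $u=\hat Fx$ and using (11), we obtain

$$
q_X(x,u)+|y|^2-|u|^2=|Ex|^2-|v|^2 . \tag{18}
$$

With (2), this is the identity in (iii).

Put $Z=Y^+-X$. By (14), (17) and (18),

$$
Z\ge hQ,\qquad q_Z(x,u)\le|v|^2-|Ex|^2 . \tag{19}
$$

The stability argument is the usual one for Newton's method (cf. [16] and [8, Lemma 4.3]). For $u=\tilde Fx$ we have $v=0$, and Itô's formula with (19) gives $\|Ex\|_\tau^2\le\xi^TZ\xi$ for all $\tau$. So $u-\hat Fx=-\Lambda^{-1}Ex$ lies in $L^2_w$. Since $\hat F$ is stabilizing, $x\in L^2_w$. This proves (ii).

Finally let $\mathcal L_{\tilde F}(Q_E)=-E^TE$. Along the same trajectory, (18), (2) and (4) give

$$
\xi^TQ_E\xi=\|Ex\|^2=\|y\|^2-\|u\|^2-\xi^TX\xi\le\xi^T(Y-X)\xi .
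$$

By (17) and (19), $\operatorname{trace}(Z^{-1}Q_E)\le16n^2\eta^2/h$. We apply Lemma A.2 to the closed loop with input $v$. For $x(0)=0$ it yields

$$
\|Ex\|^2\le\frac{64n^3\eta^2}{h}\|v\|^2=\frac hn\|v\|^2\le h\|v\|^2 . \qquad\square
$$

*Proof of Theorem 3.2.* All initial states are zero. We show by induction that before each pass the following holds. The current system is stable, its input $v$ corresponds to the original input $u$ under a bijection of $L^2_w$ that preserves $y$, and

$$
\|u\|^2-s\|y\|^2=\|v\|^2-\|e\|^2,\qquad\|e\|^2\le h\|v\|^2 . \tag{20}
$$

At the start this is true with $v=u$, $e=0$ and $s=0$.

Let $g>0$ be the squared norm of $v\mapsto y$. Divide the identity in (20) by $\|y\|^2$ and take the infimum over all inputs with $y\neq0$. This gives

$$
0<\frac{1-h}g\le s_*-s\le\frac1g . \tag{21}
$$

Condition (9) remains true when $n$ decreases, and it implies $c_k^{-1/k}\ge1-h$. By (8), step 1 therefore yields $(1-h)g\le\theta\le g$. Consequently

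$$
1-3h\le rg\le\frac{1-3h}{1-h}\le1-2h . \tag{22}
$$

By (20) and (22), the map $v\mapsto(e,\sqrt r\,y)$ has squared norm at most $h+rg\le1-h$. So Proposition 3.1 applies in step 3. The reduction preserves both $e$ and $y$, since $r>0$.

The new system is stable, and its input $v'$ corresponds bijectively to $v$. With the new residual output $e'$ we have

$$
\|v\|^2-\|e\|^2-r\|y\|^2=\|v'\|^2-\|e'\|^2,\qquad\|e'\|^2\le h\|v'\|^2 .
$$

This gives (20) for $s+r$ and completes the induction.

By (21) and (22), $r\ge(1-3h)(s_*-s)$. Each pass thus multiplies $s_*-s$ by at most $3h$, and by (21) this difference stays positive. Hence $0<s_*-s_j\le(3h)^js_*$, which is (12).

Step 1 solves for $Y_1,\dots,Y_{k+1}$. Step 3 solves for $Y_1,\dots,Y_k$, for $P_0,\dots,P_k$ and for $X$. These are $3k+3$ equations. Their operators are those of the current system, of its two reductions, and $\mathcal L_{\hat F}$, or adjoints of these. All outputs have at most $m+p$ components. The rest of a pass consists of $O(k^2+k\nu)$ matrix products and a bounded number of factorizations.

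For $h=\frac16$ we have $k=O(\log(n+m))$. After $j=\lceil\log_2(1/\varepsilon)\rceil$ passes, $\gamma=s_j^{-1/2}$ has the stated accuracy. $\square$

*Proof of Corollary 3.3.* Test whether $\mu_1=0$, and otherwise run Algorithm 1 with $h=1/(6n)$. Then $k=O(n\log 2n)$, and by (12) it suffices to make $\lceil\log(1/\varepsilon)/\log2n\rceil$ passes.

In each pass, forming and factorizing at most four matrices of order at most $n^2$ takes $O(n^6)$ operations. The triangular solves take $O(kn^4)$, and the remaining work takes $O((k^2+k\nu)n^3)$. Both are $O(n^6)$. $\square$
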